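# How Many Gaussian Processes Does It Take to Fit a Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process Spatial Clustering (GPSC) divides spatial data into $L$ clusters, each with its own Gaussian process on location and covariates, in order to find $M$ regions with different regression functions. We ask how the best attainable fit depends on $L$. Our score is the negative log marginal likelihood, less a baseline, optimized over labels and kernel parameters. We prove that it is polylogarithmic in the sample size $n$ exactly when $L$ is at least the largest number of regions meeting at one point. Thus three clusters fit every generic planar map, however many regions it has. For a generic map in $d$ dimensions, with $D$ inputs in total, the score is $n^{(D/(D+1))^L+o(1)}$ for $L\le d$ and has exact order $(\log n)^{D+1}$ for $d<L<M$. In the first range we also determine the maximum likelihood length scales and, for nonvanishing responses, the cluster sizes. The results extend to Gaussian noise when the labels range over partitions of bounded complexity.

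## 1 Introduction

The relation between an outcome and its covariates often changes from one geographic region to another. GPSC (Anonymous, n.d.) looks for these regions by alternately fitting a Gaussian process (GP) to each cluster and moving each observation to the cluster that predicts it best. Its authors leave the choice of the number of clusters $L$ open. They study overspecification by simulation and use $L=3$ for North Carolina census tracts.

One feature of the method raises a question. In its model, the response within a region depends only on the covariates, but in its algorithm every GP also receives the location. A single GP can therefore imitate one region in the east and a different region in the west. How many clusters does it take to fit a map with $M$ regions, and what do the best clusters look like when there are too few?

The closest precedent we know is in image segmentation. Vese & Chan (2002) used the four color theorem to observe that four phases formally suffice for a piecewise smooth planar image. That argument gives no rates or lower bounds, and it has no analogue in three dimensions, where chromatic numbers are unbounded. Bernholdt et al. (2019) noted that piecewise regression mainly requires that no class span a discontinuity. Imaizumi & Fukumizu (2022) proved minimax lower bounds for a single linear estimator, such as GP regression, in the presence of jumps. Lauer (2017) bounded the generalization error of switching regression. Li & Ma (2026) proved identifiability of a spatial partition when the number of regions is known and the regressions do not receive the location. To our knowledge, the best fit attainable with $1<L<M$ GPs has not been determined.

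Our contributions are 1) the exact number of clusters needed for a polylogarithmic score, which is three for generic planar maps and $d+1$ in dimension $d$, 2) matching upper and lower rates for every $L<M$ on generic maps, and 3) the length scales and sizes of the optimal clusters when $L\le d$. Proofs appear in Appendix C.

## 2 Model

### 2.1 Gaussian Process Regression

Write $z=(s,x)\in\mathbb R^D$, with location $s\in\mathbb R^d$, covariates $x\in\mathbb R^p$ and $D=d+p$. Let
$$K_\ell(z,z')=\exp\{-|z-z'|^2/(2\ell^2)\}$$
be the RBF kernel, with reproducing kernel Hilbert space $\mathcal N_\ell$ and norm $\|\cdot\|_\ell$. A GP has covariance $\sigma^2K_\ell$ and parameter $\theta=(\sigma^2,\ell)\in(0,\bar\sigma^2]\times(0,\infty)$. The variance is bounded, as in the GPSC implementation. We fix a nugget $\tau^2>0$, since without one every cluster interpolates its own data and no observation has a reason to move.

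For $I\subset\{1,\dots,n\}$, with responses $Y_I$ and kernel matrix $K_I$, put
$$Q(I,\theta)=Y_I^\top(\sigma^2K_I+\tau^2\mathrm{Id})^{-1}Y_I,\qquad G(I,\theta)=\log\det(\mathrm{Id}+\sigma^2K_I/\tau^2).$$
The usual ridge regression identity reads
$$Q(I,\theta)=\min_{g\in\mathcal N_\ell}\Big\{\tau^{-2}\sum_{i\in I}(y_i-g(z_i))^2+\sigma^{-2}\|g\|_\ell^2\Big\},\tag{1}$$
and the minimizer is the posterior mean.

### 2.2 Scoring a Spatial Clustering

A *map* is a Borel partition of a compact set $\mathcal S\subset[0,1]^d$ into nonempty regions $\mathcal S_1,\dots,\mathcal S_M$. Covariates lie in $\Omega=[0,1]^p$. The responses are
$$y_i=F(z_i),\qquad F(s,x)=\sum_{j=1}^M\mathbf 1_{\{s\in\mathcal S_j\}}f_j(x).$$

A *fit* consists of a partition of the observations into clusters $I_1,\dots,I_L$, possibly empty, and parameters $\theta_1,\dots,\theta_L$. Define
$$Q=\sum_{c=1}^LQ(I_c,\theta_c),\qquad \mathcal E=Q+\sum_{c=1}^LG(I_c,\theta_c).$$
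We call $\mathcal E$ the *score*. The sum $\mathcal E+n\log(2\pi\tau^2)$ is $-2$ times the log marginal likelihood, which GPSC uses to choose kernel parameters. By (1), at fixed parameters neither step of GPSC increases $Q$.

Let $\mathcal E_L$ be the infimum of $\mathcal E$ over all fits. A fit is *optimal* if $\mathcal E\le\mathcal E_L+1$.

### 2.3 Coloring a Map

Our upper bounds come from coloring the map so that different regions never carry the same color close together. A region may be split among several colors. The idea is related to the colored covers of Ostrand (1965), although here no piece may cross a true border. Distances between spatial sets are taken in the maximum norm.

> **Algorithm 1** Coloring by rounds
>
> **Input:** a map and radii $1\ge r_1\ge\dots\ge r_L>0$. Set $T_0=\mathcal S$.
>
> **For** $c=1,\dots,L$:
>
> 1. For each $j$, let $E_{c,j}$ consist of the $s\in T_{c-1}\cap\mathcal S_j$ with $\operatorname{dist}(s,T_{c-1}\cap\mathcal S_{j'})>r_c$ for all $j'<j$.
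> 2. Give color $c$ to $\bigcup_jE_{c,j}$, and set $T_c=T_{c-1}\setminus\bigcup_jE_{c,j}$.
>
> Give color $L$ to the remainder $T_L$.

## 3 Theory

We first define the geometric quantities and list the assumptions.

**Definition 3.1.** Regions *meet* at a point if it lies in their closures. The *multiplicity* $\omega$ of a map is the largest number of regions meeting at one point.

**Definition 3.2.** A map is *generic* if $\omega=d+1$ and the following hold.

- **(G1)** Let $1\le c\le d$, let $j_0,\dots,j_c$ be distinct, and let $r_1\ge\dots\ge r_c>0$. The points of $[-1,2]^d$ within $r_c$ of $\mathcal S_{j_0}$ and within $r_a$ of $\mathcal S_{j_a}$ for all $1\le a\le c$ form a set of volume at most $Cr_1\cdots r_c$.
- **(G2)** There are a point $s^*$, a set $A_0$ of $d+1$ labels, and vectors $w_A$ indexed by its nonempty proper subsets, with the following property. For every chain $A_0\supsetneq A_1\supsetneq\dots\supsetneq A_d=\{j\}$, the vectors $w_{A_1},\dots,w_{A_d}$ are linearly independent, and $s^*+\sum_at_aw_{A_a}\in\mathcal S_j$ for all $t\in(0,1)^d$.

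These conditions say that borders meet transversally and that one vertex is polyhedral. Section 4 verifies them for polygonal and Voronoi maps. We assume:

- **(A1)** The $z_i$ are i.i.d. on $\mathcal S\times\Omega$, with density bounded above and away from zero. There is $c_0>0$ such that $\mathcal S_j\cap(s+[-r,r]^d)$ has volume at least $c_0r^d$ whenever $s\in\overline{\mathcal S_j}$ and $r\le1$.
- **(A2)** For some $\ell_0\in(0,1]$, the $f_j$ are distinct nonzero elements of $\mathcal N_{\ell_0}(\mathbb R^p)$.

The functions may cross. The map, the functions and $L$ are fixed, and all conclusions hold with probability tending to one as $n\to\infty$.

**Theorem 3.3.** *Assume (A1)–(A2).*

1. *If $L<\omega$, every fit has $Q\ge n^{1/(L+1)-o(1)}$.*
2. *If $\omega\le L<M$, then*
$$C^{-1}(\log n)^{D+1}\le\mathcal E_L\le C(\log n)^{D+1},$$
*where $C$ does not depend on the $f_j$. If $q$ regions meet at a point, then in every optimal fit a fixed neighborhood of that point contains observations from at least $q$ clusters.*
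3. *If $L\ge M$, then $\mathcal E_L\le C(\log n)^{D+1}/(\log\log n)^D$. In every optimal fit, each cluster has all but $o(n)$ of its observations in a single region.*

In particular, the score falls from polynomial to polylogarithmic at $L=\omega$, whatever the value of $M$. Merging two adjacent regions has polynomial cost, however similar their functions are. Merging separated pieces has polylogarithmic cost, however different their functions are. Part 3 shows that the global optimum does recover the regions when $L=M$.

For generic maps we can identify the polynomial rates and the clusters that attain them.

**Theorem 3.4.** *Assume (A1)–(A2), let the map be generic, and let $1\le L\le d$. Put $\rho=D/(D+1)$. Then*
$$\mathcal E_L=n^{\rho^L+o(1)},\qquad \inf Q=n^{\rho^L+o(1)}.$$
*Take any fit with $Q\le n^{\rho^L+o(1)}$, such as an optimal fit, and order its clusters by decreasing length scale. Then*
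$$\ell_c=n^{-\rho^{L-c+1}/D+o(1)},\qquad c=1,\dots,L.$$
*If no $f_j$ has a zero in $\Omega$, then also*
$$\#I_c=n^{1+\rho^L-\rho^{L-c+1}+o(1)}.$$

Each additional cluster multiplies the exponent of the score by $\rho$, until the exponent drops to zero at $L=d+1$. Before that, for nonvanishing responses, one cluster holds all but a vanishing fraction of the data. In the construction that attains the rate, the second cluster is a thin strip along the borders, the third is a thinner tube along the triple junctions, and so on.

Now suppose that $y_i=F(z_i)+\epsilon_i$, with independent $\epsilon_i\sim N(0,\tau^2)$ that are independent of the design. Unrestricted labels could sort observations by their noise, so we limit the labelings.

**Theorem 3.5.** *Let the labels range over a family of at most $n^C$ labelings, determined by the design. Suppose it contains the labeling used for the relevant upper bound in Appendix C.2. Subtract the common term $\sum_i\epsilon_i^2/\tau^2$ from every score. Then all conclusions of Theorems 3.3 and 3.4 about $\mathcal E_L$ and optimal fits remain true.*

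For a polyhedral map, one may use all spatial partitions cut out by a sufficiently large fixed number of hyperplanes. These induce polynomially many labelings, and they include the true partition and the outputs of Algorithm 1.

## 4 Examples

### 4.1 Polygonal Maps

Consider a polygonal planar map with $\omega=3$, having a point surrounded by three sectors from different regions. A point within $r_2$ of two regions is within $Cr_2$ of an edge. A point within $r_1$ of three regions is within $Cr_1$ of a vertex. This gives (G1). For (G2), take short vectors $w_{\{j,j'\}}$ along the three edges and $w_{\{j\}}$ along the sector bisectors.

Suppose, for example, that a central region is surrounded by a ring of three regions. Coloring whole regions requires four colors. Instead, halve each ring region, alternate two colors around the six halves, and give the center a third color. Every true border now separates different colors.

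With $d=p=2$, as in the GPSC simulations, a generic map with $M>3$ has
$$\mathcal E_1=n^{4/5+o(1)},\qquad\mathcal E_2=n^{16/25+o(1)},\qquad\mathcal E_3\asymp\dots\asymp\mathcal E_{M-1}\asymp(\log n)^5.$$
For nonvanishing responses, the smaller of two optimal clusters has $n^{21/25+o(1)}$ observations.

### 4.2 Voronoi Maps

Take a Voronoi map of $[0,1]^d$ whose cells have nonempty interior. Suppose it has an interior vertex $s^*$, with no $d+1$ sites $q_j$ on a hyperplane and no $d+2$ on a sphere. The functions $\phi_j(s)=|s-q_j|^2-|s|^2$ are affine.

The set in (G1) lies in the slabs $|\phi_{j_a}-\phi_{j_0}|\le Cr_a$, whose normals are independent. For (G2), let $A_0$ be the labels at $s^*$ and choose $w_A$ so that $\phi_j(s^*+w_A)-\delta\mathbf 1_{\{j\notin A\}}$ is the same for all $j\in A_0$, with $\delta>0$ small. The map is therefore generic.

## 5 Discussion

With free length scales, the sharp drop in the GPSC score measures how many regions meet at a point. A very good fit with three planar clusters is compatible with any number of regions.

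The proofs also suggest a remedy. Restrict all length scales to be at least a fixed constant in $(0,\ell_0]$. Lemma C.7(a) and the pigeonhole argument following it then give $\mathcal E_L\ge n^{1/4}$ for every $L<M$, while the bound for $L\ge M$ is unchanged. The drop moves to the true number of regions. The GPSC simulations do bound the length scale from below, and this gives a reason for doing so.

### 5.1 Broader Impacts Statement

Communities in one fitted cluster need not share a regression function. Before clusters guide an intervention, one should check whether each fitted function varies with location. Our asymptotic results make no claim about the published North Carolina clusters.

## A Appendix Overview

Appendix B records limitations. Appendix C.1 collects standard facts, and C.2 proves all upper bounds. C.3 proves the polynomial lower bounds and completes Theorem 3.4. C.4 completes Theorem 3.3, and C.5 treats noise.

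## B Potential Limitations

Our noise-free lower bounds hold for every fit, and hence at every GPSC iteration. We do not prove that random initialization reaches an optimal fit. We use an isotropic kernel, bounded variance, a fixed nugget and no spatial penalty. Exact polynomial exponents are proved only for generic maps. When $D$ is large, consecutive exponents are close, so very large samples may be needed to distinguish them.

## C Proofs

Throughout, $n$ is large, and constants do not depend on $n$ or on the fit. We write $|E|$ for the volume of a set and $\mu$ for the law of $z_i$. "With high probability" means with probability tending to one.

### C.1 Preliminaries

On $\mathbb R^m$ we have $\|g\|_\ell^2=C_m\ell^{-m}\int|\hat g(\xi)|^2e^{\ell^2|\xi|^2/2}\,d\xi$ (Wendland, 2004, Theorem 10.12). This has four consequences.

- **(K1)** Each $g\in\mathcal N_\ell$ is entire, with $|g(z)|\le\|g\|_\ell e^{|\operatorname{Im}z|^2/\ell^2}$.
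- **(K2)** If $\ell\le\ell'$, then $\|g\|_\ell^2\le(\ell'/\ell)^m\|g\|_{\ell'}^2$, and $K_\ell-(\ell/\ell')^mK_{\ell'}$ is positive semidefinite.
- **(K3)** If $\varphi_\ell$ is the $N(0,\ell^2\mathrm{Id}/2)$ density, then $\|u*\varphi_\ell\|_\ell^2=C\ell^{-m}\|u\|_{L^2}^2$. Norms multiply under tensor products.
- **(K4)** Summing over the cubes $V$ of a grid of side $\ell$, we have $\sum_V\sup_Vg^2\le C\|g\|_\ell^2$.

For (K4), rescale to $\ell=1$ and apply Sobolev embedding on each cube.

We also use two facts about polynomials. The first is the Remez inequality of Brudnyi & Ganzburg (1973). The second follows from Cauchy's estimates along complex lines.

- **(P1)** If $\deg P\le k$ and $E\subset[-1,1]^m$, then $\sup_{[-1,1]^m}|P|\le(4m2^m/|E|)^k\sup_E|P|$.
- **(P2)** If $h$ is holomorphic and $|h|\le H$ on the polydisc of radius $R\ge2$, its Taylor polynomial of degree $k$ has error at most $HR^{-k}$ on $[-1,1]^m$.

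**Lemma C.1.** *Fix $\Delta>0$. With high probability, whenever $Q(I,\theta)\le J$,*
$$\#\{i\in I:|y_i|\ge\Delta\}\le CJ(n\ell^D+\log n).$$

*Proof.* By Chernoff's bound, every cell of a grid of side $(\log n/n)^{1/D}$ contains at most $C\log n$ observations. Hence every cube of side $\ell$ contains at most $C(n\ell^D+\log n)$.

Let $g$ minimize (1). At most $CJ$ residuals exceed $\Delta/2$ in absolute value. Every other observation being counted has $|g(z_i)|\ge\Delta/2$. By (K4), these observations lie in at most $CJ$ cubes of side $\ell$. ∎

### C.2 Upper Bounds

Write $T^{+r}$ for the open $r$-neighborhood of $T$.

**Lemma C.2.** *In Algorithm 1, the sets $E_{c,j}^{+r_c/2}$, $1\le j\le M$, are disjoint for each $c$. If $L=\omega$ and all radii equal a sufficiently small constant, then $T_\omega=\emptyset$. For a generic map, $|T_c^{+r_c}|\le Cr_1\cdots r_c$ when $1\le c\le\min(L,d)$.*

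*Proof.* Disjointness follows from the definition. If $s\in T_c\cap\mathcal S_j$, some point of $T_{c-1}$ with a smaller label lies within $2r_c$ of $s$. Repeating this step produces labels $j>j_c>\dots>j_1$ with
$$\operatorname{dist}(s,\mathcal S_{j_a})\le2(r_a+\dots+r_c)\le2Lr_a.$$
The last claim follows from (G1), with radii $(2L+1)r_a$.

By compactness, there is $r_0\in(0,1]$ such that no point is within $r_0$ of $\omega+1$ regions. Taking all radii equal to $r_0/(2\omega)$ gives $T_\omega=\emptyset$. ∎

The next lemma is a variant of the information gain bound of Srinivas et al. (2010).

**Lemma C.3.** *Suppose the observations in $I$ lie in a cube of side $r$. If $r/\ell\le2\sqrt{\log n}$, then $G(I,\theta)\le C(\log n)^{D+1}$. If $r/\ell$ is bounded, then $G(I,\theta)\le C(\log n)^{D+1}/(\log\log n)^D$.*

*Proof.* Center the cube at zero, put $u=z/\ell$, and expand
$$K_\ell(z,z')=e^{-|u|^2/2-|u'|^2/2}\sum_{q\ge0}(u\cdot u')^q/q!.$$
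The terms with $q<k$ give a positive semidefinite matrix of rank at most $k^D$ and trace at most $n$. The remainder is positive semidefinite, with diagonal entries at most $|u|^{2k}/k!$. These are at most $1/n$ for $k=\lceil C\log n\rceil$ in the first case and $k=\lceil C\log n/\log\log n\rceil$ in the second.

For positive semidefinite $A,B$, concavity gives $\log\det(\mathrm{Id}+A+B)\le\log\det(\mathrm{Id}+A)+\operatorname{tr}B$. Thus $G\le k^D\log(1+Cn)+C$. ∎

**The construction.** Label observations by Algorithm 1, and set $\sigma_c=\bar\sigma$ and $\ell_c=r_c/(2\sqrt{\log n})$. Following the convolution method used for rescaled GPs by van der Vaart & van Zanten (2007), define
$$g_c(s,x)=\sum_j\big(\mathbf 1_{E_{c,j}^{+r_c/2}}*\varphi_{\ell_c}\big)(s)\,f_j(x).$$
The weights are nonnegative and sum to at most one. On $E_{c,j}$, the $j$th weight is at least $1-2d/n$. Hence residuals are $O(1/n)$ outside $T_L$ and bounded on $T_L$.

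Put $v_c=|T_{c-1}^{+r_c}|$. By (K2) and (K3), $\|g_c\|_{\ell_c}^2\le Cv_c\ell_c^{-D}$. Cluster $c$ lies in $T_{c-1}\times\Omega$, which meets at most $Cv_cr_c^{-D}$ grid cubes of side $r_c$. Fischer's determinant inequality makes $G$ subadditive over these cubes. Equation (1) and Lemma C.3 now give
$$\mathcal E\le C+C(\log n)^{D+1}\sum_{c=1}^Lv_cr_c^{-D}+C\,\#\{i:s_i\in T_L\}.\tag{2}$$

*The case $L\ge\omega$.* Use $\omega$ clusters and constant radii. Then $T_\omega$ is empty and $\mathcal E\le C(\log n)^{D+1}$. Only $Q=O((\log n)^{D/2})$ depends on the $f_j$, so $C$ can be chosen independently of them.

*Generic maps with $L\le d$.* Take $r_c=n^{-\rho^{L-c+1}/D}$. Then $r_1\cdots r_c=n^{\rho^L-\rho^{L-c}}$. Lemma C.2 bounds every $v_cr_c^{-D}$, and also $n|T_L|$, by $Cn^{\rho^L}$. By (2) and Markov's inequality, $\mathcal E_L\le Cn^{\rho^L}(\log n)^{D+1}$ with high probability.

*The case $L\ge M$.* Use the true labels, $\sigma_j=\bar\sigma$, $\ell_j=\ell_0$, and
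$$g_j(s,x)=(\mathbf 1_{[-b,b]^d}*\varphi_{\ell_0})(s)f_j(x),\qquad b=1+\sqrt{\log n}.$$
Residuals are $O(1/n)$, so $Q=O((\log n)^{d/2})$ by (K3). Lemma C.3 gives the bound in Theorem 3.3(3).

### C.3 Polynomial Lower Bounds

We show that the smoothest clusters leave a definite volume unexplained near a junction. The next cluster must then be smooth enough to cover that volume at acceptable cost.

Put $R_n=e^{\sqrt{\log n}}$ and $\bar\ell=\min(\ell,1)$.

**Lemma C.4.** *Fix $\beta\in(0,1)$ and a real $d\times m$ matrix $W$. There is $\kappa=e^{-O(\sqrt{\log n})}\le1$ with the following property. Let $\|g\|_\ell\le n$, $x\in\Omega$ and $h=g(\cdot,x)-f_j(x)$. If $r\le\bar\ell/R_n$ and $|h(s)|\ge1/n$, then*
$$\big|\{u\in[-1,1]^m:|h(s+rWu)|\le\kappa|h(s)|\}\big|<\beta.$$

*Proof.* By (K1), $u\mapsto h(s+rWu)$ is bounded by $Cn$ on the polydisc of radius $R_n$. By (P2), it is within $Cn^{-2}$ on $[-1,1]^m$ of a polynomial of degree $k=\lceil3\sqrt{\log n}\rceil$.

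Take $\kappa=\frac12(4m2^m/\beta)^{-k}$. If the displayed set had volume at least $\beta$, (P1) would give $|h(s)|\le|h(s)|/2+n^{-2+o(1)}$, a contradiction. ∎

The functions $0,f_1,\dots,f_M$ are distinct and entire. Hence there are a cube $\Omega_0\subset\Omega$ and $\Delta\in(0,1]$ such that their values are pairwise at least $2\Delta$ apart on $\Omega_0$.

Fix $s^*\in\mathcal S$ and a neighborhood $O$ of it, and let $B=(\mathcal S\cap O)\times\Omega_0$. Given $g_1,\dots,g_c$, define the unexplained set
$$U_c(t)=\{z\in B:|g_a(z)-F(z)|\ge t\text{ for all }a\le c\}.$$
In particular $U_0(t)=B$, which has positive probability.

**Lemma C.5.** *There is a deterministic $\eta=e^{-O(\sqrt{\log n})}\le1$ such that the following hold whenever $\ell_1\ge\dots\ge\ell_c$ and $\|g_a\|_{\ell_a}\le n$ for all $a$.*

*(a) If more than $c$ regions meet at $s^*$, then $\mu(U_c(5\eta))\ge n^{-o(1)}\bar\ell_c^{\,d}$.*

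*(b) If $s^*$ is as in (G2) and $c\le d$, then $\mu(U_c(5\eta))\ge n^{-o(1)}\bar\ell_1\cdots\bar\ell_c$.*

*Proof.* By (A1) and Fubini's theorem, it suffices to bound the volume of the slice at each $x\in\Omega_0$. Put $h_{a,j}=g_a(\cdot,x)-f_j(x)$ and $r_a=\bar\ell_a/R_n$. For each $a$ and $s$, at most one label $j$ has $|h_{a,j}(s)|<\Delta$. All points considered below lie in $O$, since $r_a\to0$.

(a) Some region $\mathcal S_j$ meeting at $s^*$ has $|h_{a,j}(s^*)|\ge\Delta$ for every $a\le c$. Apply Lemma C.4 with $W=\mathrm{Id}$, $r=r_c$ and $\beta\le c_0/(2\omega)$. By (A1), all $|h_{a,j}|$ exceed $\kappa\Delta$ on a subset of $\mathcal S_j$ of volume at least $c_0r_c^d/2$.

(b) We may assume $c=d$. Otherwise, prepend $d-c$ zero functions with length scale $\max(\ell_1,1)$, which leaves the product unchanged and cannot enlarge the set.

Let $t_1,\dots,t_d$ be independent and uniform on $(0,1)$, and put $s^0=s^*$. At step $a$, obtain $A_a$ from $A_{a-1}$ by deleting the label $j$ that minimizes $|h_{a,j}(s^{a-1})|$, breaking ties by label. Then set
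$$s^a=s^{a-1}+r_at_aw_{A_a}.$$
Every $j\in A_a$ satisfies $|h_{a,j}(s^{a-1})|\ge\Delta$.

For $b\le a$ we have $r_a\le\bar\ell_b/R_n$. Conditionally on the earlier steps, apply Lemma C.4 to each $h_{b,j}$ with $b\le a$ and $j\in A_a$, taking $m=1$ and $\beta=1/(2d^3)$. Induction and a union bound show that, with probability at least $1/2$,
$$|h_{b,j}(s^a)|\ge\kappa^a\Delta\qquad\text{for all }b\le a\le d\text{ and }j\in A_a.$$
These lower bounds exceed $1/n$, as each application of the lemma requires.

By (G2), $s^d$ lies in the region whose label remains in $A_d$. Thus $(s^d,x)\in U_d(\kappa^d\Delta)$ with probability at least $1/2$. On the other hand, for any Borel set $E$, summing over the possible chains gives
$$\Pr(s^d\in E)\le\sum_{\text{chains}}\Pr\Big(s^*+\sum_ar_at_aw_{A_a}\in E\Big)\le\frac{C|E|}{r_1\cdots r_d}.$$
The slice therefore has volume at least $r_1\cdots r_d/(2C)$.

Take $\eta=\kappa^d\Delta/5$, using the smallest $\kappa$ above. ∎

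The fitted functions depend on the sample, so we need a uniform passage from volume to counts.

**Lemma C.6.** *With high probability, simultaneously for $1\le J\le n$, $0\le c\le L$, $\ell_a\ge n^{-1/D}$ and $\|g_a\|_{\ell_a}^2\le\bar\sigma^2J$,*
$$\#\{i:z_i\in U_c(\eta)\}\ge\tfrac n2\,\mu(U_c(5\eta))-CJ\eta^{-2}\log n.$$

*Proof.* We use the classical perceptron argument. If $|g(w)|\ge\eta$ at some $w\in[0,1]^D$, subtracting $\eta\operatorname{sign}(g(w))K_\ell(\cdot,w)$ lowers $\|g\|_\ell^2$ by at least $\eta^2$. Hence each $g_a$ is within $\eta$ on $[0,1]^D$ of a sum of at most $N=\lceil\bar\sigma^2J/\eta^2\rceil\le n^2$ such terms.

Round the centers and $1/\ell_a$ to a grid of mesh $n^{-4}$. This changes the sum by at most $C\eta Nn^{-3}\le\eta$. The rounded functions, with threshold $3\eta$, define a set $\widetilde U$ satisfying
$$U_c(5\eta)\subset\widetilde U\subset U_c(\eta).$$
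For each $N$, this set belongs to a deterministic family of size at most $n^{CN}$.

A binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so $\Pr(X\le\mathbb EX/2-t)\le e^{-t}$. Take $t=(C+1)N\log n$ and sum over the family and over $N\ge1$. ∎

**The basic inequality.** Consider any fit with $J=\max(Q,1)\le n$, since otherwise the lower bounds are immediate. Order the clusters by decreasing length scale, and let $g_c$ be their posterior means. Let $L'$ count the clusters with $\ell_c\ge n^{-1/D}$. Define
$$\alpha=\log_nJ,\qquad e_c=-\log_n\bar\ell_c\quad(1\le c\le L'),\qquad e_{L'+1}=1/D.$$

Fix $0\le c\le L'$. By (1), at most $CJ/\eta^2$ observations in $U_c(\eta)$ belong to the first $c$ clusters. Every observation in $B$ has $|y_i|\ge\Delta$. Lemma C.1 therefore bounds the number belonging to later clusters by $n^{1+\alpha-De_{c+1}+o(1)}$. If $\ell_{c+1}>1$, this bound follows simply because there are $n$ observations.

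Since $De_{c+1}\le1$, Lemma C.6 gives
$$\mu(U_c(5\eta))\le n^{\alpha-De_{c+1}+o(1)}.\tag{3}$$

**Proof of Theorem 3.3(1).** Take $s^*$ where $\omega$ regions meet, and put $e_0=0$. Lemma C.5(a) and (3) give
$$De_{c+1}\le\alpha+de_c+o(1).$$
Since $d\le D$, induction yields $1=De_{L'+1}\le(L+1)\alpha+o(1)$. ∎

This argument involves only clusters with an observation in $B$. Hence, if $q$ regions meet at $s^*$ and fewer than $q$ clusters have an observation located in $O$, then $Q\ge n^{1/q-o(1)}$. Together with C.2, this proves the neighborhood statement in Theorem 3.3(2).

**Proof of Theorem 3.4.** Take $s^*$ as in (G2). Put $\alpha_c=\alpha+e_1+\dots+e_c$, with $\alpha_0=\alpha$. Lemma C.5(b) and (3) give $De_{c+1}\le\alpha_c+o(1)$. Thus
$$\alpha_{c+1}\le\alpha_c/\rho+o(1)\quad(c<L'),\qquad1\le\alpha_{L'}+o(1).\tag{4}$$
It follows that $\alpha\ge\rho^{L'}-o(1)\ge\rho^L-o(1)$. This matches the upper bound in C.2.

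Now suppose that $\alpha\le\rho^L+o(1)$. Then $L'=L$, and (4) gives
$$\rho^{L-c}-o(1)\le\alpha_c\le\rho^{-c}\alpha+o(1).$$
Hence $\alpha_c=\rho^{L-c}+o(1)$. Taking differences gives $e_c=\rho^{L-c+1}/D+o(1)$, which is the claim about length scales.

Finally, put $\nu_c=1+\rho^L-\rho^{L-c+1}$. This sequence decreases strictly, and $\nu_{L+1}=\rho^L$. If no $f_j$ vanishes on $\Omega$, Lemma C.1 gives $\#I_c\le n^{\nu_c+o(1)}$.

Conversely, Lemmas C.5(b) and C.6 place at least $n^{\nu_c-o(1)}$ observations in $U_{c-1}(\eta)$. Earlier clusters contain at most $n^{\rho^L+o(1)}$ of them, and later clusters contain at most $n^{\nu_{c+1}+o(1)}$. The rest belong to $I_c$. ∎

### C.4 Clusters That Mix Regions

**Lemma C.7.** *Fix $\beta>0$. There are constants $\Lambda,c_1>0$, independent of the $f_j$, such that with high probability the following hold for every $\theta$ and every $I$ containing at least $2\beta n$ observations from each of two regions.*

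*(a) If $Q(I,\theta)\le n^{1/4}$, then $\ell\le\Lambda/\sqrt{\log n}$.*

*(b) If $Q(I,\theta)\le(\log n)^{D+2}$, then $\sigma^2K_I/\tau^2$ has at least $c_1(\log n)^D$ eigenvalues exceeding $\sqrt n$.*

*Proof.* The sets $\{|P|\le t\}$ with $\deg P\le\log n$ have VC dimension $O((\log n)^D)$. By the Vapnik–Chervonenkis inequality, their empirical frequencies are uniformly within $\beta/2$ of their probabilities, with high probability. Thus (A1) and (P1) give $C_1\ge e$ such that
$$\sup_{[-1,1]^D}|P|\le C_1^k\max_{i\in I'}|P(z_i)|\tag{5}$$
whenever $\deg P\le k\le\log n$ and $\#I'\ge\beta n$.

(a) Let $g$ minimize (1). At most $Cn^{3/4}$ residuals exceed $n^{-1/4}$ in absolute value. For each of the two labels $j$, we therefore have $|g-f_j|\le n^{-1/4}$ at $\beta n$ or more observations.

Put $R=C_1^{24}$ and $\Lambda=R\sqrt D$, and suppose that $\ell>\Lambda/\sqrt{\log n}$. By (K1), $|g-f_j|\le n^2$ on the polydisc of radius $R$. By (P2), its Taylor polynomial of degree $k=\lceil3\log n/\log R\rceil$ has error at most $1/n$ on $[-1,1]^D$.

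Since $C_1^k\le C_1n^{1/8}$, (5) gives $\sup_{[0,1]^D}|g-f_j|\le Cn^{-1/8}$. This cannot hold for two distinct functions $f_j$.

(b) The zeros of each $f_j$ form a null set. Hence, for some fixed $\Delta'>0$, with high probability at most $\beta n$ observations have $|y_i|<\Delta'$. Lemma C.1 then gives $\ell\ge n^{-o(1)}$. Some observation in $I$ has $|g(z_i)|\ge\Delta'/2$, so (1) and (K1) also give $\sigma^2\ge n^{-o(1)}$.

Take $k=\lfloor\delta\log n\rfloor$, with $0<\delta\le\Lambda^{-2}$. By (a), $\ell\le k^{-1/2}$. Put $w(z)=e^{-k|z|^2/2}$ and expand over multi-indices:
$$K_{k^{-1/2}}(z,z')=w(z)w(z')\sum_\gamma\frac{k^{|\gamma|}}{\gamma!}z^\gamma z'^\gamma.$$
The coefficients are at least one for $|\gamma|\le k$. By (K2),
$$K_I\succeq\ell^DVV^\top,\qquad V=\big(w(z_i)z_i^\gamma\big)_{i\in I,\ |\gamma|\le k}.$$

Let $P$ have coefficient vector $a$ and degree at most $k$. Bernstein's growth inequality bounds a univariate polynomial of degree $k$ on the unit circle by $(1+\sqrt2)^k$ times its maximum on $[-1,1]$. Applying it in each variable and using Parseval's identity gives $|a|\le3^{Dk}\sup_{[-1,1]^D}|P|$.

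By (5), fewer than $\beta n$ observations have $|P(z_i)|<C_1^{-k}\sup_{[-1,1]^D}|P|$. Since $\#I\ge4\beta n$,
$$|Va|^2\ge3\beta n\,e^{-Dk}(3^DC_1)^{-2k}|a|^2\ge n^{2/3}|a|^2$$
for sufficiently small $\delta$. Thus $VV^\top$ has $\binom{k+D}{D}$ eigenvalues of size at least $n^{2/3}$. Multiplying by $\sigma^2\ell^D/\tau^2\ge n^{-o(1)}$ proves (b). ∎

**Completion of Theorem 3.3.** By Lemma C.7(b), any fit containing such a cluster has
$$\mathcal E\ge C_\beta^{-1}(\log n)^{D+1},\tag{6}$$
because either $Q>(\log n)^{D+2}$ or the log determinant is this large.

Suppose $L<M$, and take $\beta=\min_j\mu(\mathcal S_j\times\Omega)/(4L)$. With high probability, each region places at least $2\beta n$ observations in some cluster. Two regions must use the same cluster, so (6) applies. This completes part 2.

If $L\ge M$, C.2 gives $\mathcal E_L=o((\log n)^{D+1})$. For every fixed $\beta$, (6) excludes such a cluster from all optimal fits. Letting $\beta\to0$ sufficiently slowly completes part 3. ∎

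### C.5 Proof of Theorem 3.5

Condition on the design and rescale so that $\tau=1$. Write $\widetilde{\mathcal E}$ for the noisy score minus $|\epsilon|^2$, and keep $Q$ and $\mathcal E$ for the noise-free quantities.

For a given fit, let $\Sigma$ be block diagonal with blocks $\sigma_c^2K_{I_c}$. Put $H=(\mathrm{Id}+\Sigma)^{-1}$, and let $u_i\in[0,1)$ be the eigenvalues of $\mathrm{Id}-H$. With $\mathbf F=(F(z_i))_i$, the mean of $\widetilde{\mathcal E}$ is
$$\mathcal K=Q+\sum_i\{-\log(1-u_i)-u_i\},$$
and
$$\widetilde{\mathcal E}-\mathcal K=2\epsilon^\top H\mathbf F-\Big\{\epsilon^\top(\mathrm{Id}-H)\epsilon-\sum_iu_i\Big\}.$$
We have $|H\mathbf F|^2\le Q\le\mathcal K\le\mathcal E$ and $\sum_iu_i^2\le2\mathcal K$.

For independent standard normals $\xi_i$ and $0\le u_i\le1$, Laurent & Massart (2000, Lemma 1) give
$$\Pr\Big(\Big|\sum_iu_i(\xi_i^2-1)\Big|>2|u|\sqrt t+2t\Big)\le2e^{-t}.$$
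Combining this with the Gaussian tail bound yields $|\widetilde{\mathcal E}-\mathcal K|\le\mathcal K/2+Ct$ with probability at least $1-4e^{-t}$.

Kernel entries are bounded and monotone in $\ell$. For each labeling, the possible matrices $\Sigma$ therefore have an $n^{-2}$-net of size $n^C$ in operator norm. On the event $|\epsilon|^2\le2n$, both $\widetilde{\mathcal E}$ and $\mathcal K$ are $Cn$-Lipschitz in $\Sigma$. A union bound gives, with high probability and simultaneously for all allowed fits,
$$\mathcal K/2-C\log n\le\widetilde{\mathcal E}\le3\mathcal K/2+C\log n.\tag{7}$$

The upper bounds carry over because $\mathcal K\le\mathcal E$. The polynomial lower bounds carry over because $Q\le\mathcal K$. Inequality (6) holds for $\mathcal K$ as well, since each eigenvalue of $\Sigma$ exceeding $\sqrt n$ contributes at least $\frac12\log n-1$.

Finally, by (7), an optimal noisy fit has $\mathcal K$, and hence $Q$, at most a constant times the relevant upper bound in C.2. The conclusions about its clusters follow from C.3 and C.4. ∎
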